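# The Price of Optimism and Adaptivity for Φ-Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A worst-case regret bound of order $\sqrt T$ can usually be refined in two ways. An adaptive bound replaces $T$ by the sum of the squared norms of the losses, and an optimistic bound replaces it by the sum of the squared prediction errors. For external regret on any symmetric domain, both refinements cost only a constant factor over the minimax rate. We show that this fails for $\Phi$-regret, and we determine the true cost. Consider all families $\Phi$ whose minimax regret is at most $\sqrt t$ at every horizon $t$, and let $V$ be the relevant sum of squares. The best adaptive bound valid for all of them is $\Theta(\min\{T^{1/6}\sqrt V,(TV)^{1/4}\})$, and the best optimistic bound is $\Theta(\min\{(TV)^{1/3},\sqrt T\})$. We also find the exact dependence on the minimax constant. The lower bounds hold on the simplex with full information, and they apply to path length bounds. They imply that, unlike mirror descent for external regret, Lagrangian hedging with its smoothness analysis is not universal for $\Phi$-regret.

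## Introduction

Online algorithms are designed against an adversary, but the losses they meet are often small or predictable. The standard analyses take advantage of this with little extra work. A proof that the regret is at most $\kappa\sqrt T$ typically shows that it is $O(\kappa\sqrt{\sum_t\|\ell_t\|^2})$. If the algorithm is given a prediction $m_t$ of the loss $\ell_t$, the bound typically improves to $O(\kappa\sqrt{\sum_t\|\ell_t-m_t\|^2})$ (Chiang et al. 2012; Rakhlin and Sridharan 2013).

For external regret there is a general reason for this. On every symmetric domain, some strongly convex regularizer attains the minimax rate up to a universal constant (Srebro, Sridharan, and Tewari 2011; Gatmiry, Schneider, and Jegelka 2024). Both refinements then follow from strong convexity.

D'Orazio and Huang (2021) brought adaptivity and optimism to $\Phi$-regret, in which the learner competes with a family $\Phi$ of transformations of its own play. They refine Lagrangian hedging, so the constant in their bounds is determined by a potential function. We ask whether it can always be the minimax constant of $\Phi$. If a family admits regret $\kappa\sqrt t$ at every horizon $t$, what does it admit when the losses are small or predictable?

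In this paper we answer the question up to universal constants. For $\kappa=1$ and $1\le V\le T$, the answer is as follows.

| Promise | External regret | Worst family $\Phi$ |
|---|---|---|
| $\sum_t\lVert\ell_t\rVert^2\le V$ | $O(\sqrt V)$ | $\Theta(\min\{T^{1/6}\sqrt V,\ (TV)^{1/4}\})$ |
| $\sum_t\lVert\ell_t-m_t\rVert^2\le V$ | $O(\sqrt V)$ | $\Theta(\min\{(TV)^{1/3},\ \sqrt T\})$ |

Thus both refinements have a polynomial price, and the two prices differ. Predictions with total squared error $\sqrt T$ reduce external regret to $O(T^{1/4})$. For $\Phi$-regret they may give no improvement at all.

The lower bounds come from combining two kinds of transformations. A weak one slowly pushes the learner off a safe action. The others can then surprise the learner a limited number of times. In the worst-case game the push takes so long that the surprises fit within the $\sqrt t$ budget. When losses are measured by squared norms, or relative to predictions, the push costs the adversary almost nothing and the surprises dominate.

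## Background

### Online Linear Optimization and Φ-Regret

Let $\mathcal X$ be a compact convex set in finite dimension. Losses are measured in a norm satisfying $|\langle \ell,x-y\rangle|\le2\|\ell\|$ for all $x,y\in\mathcal X$. Our two examples are the simplex with $\|\cdot\|_\infty$ and the cube $[0,1]^d$ with $\|\cdot\|_1$.

In round $t$ the learner sees a prediction $m_t$, chooses $x_t\in\mathcal X$, and then sees the loss $\ell_t$. We assume $\|m_t\|,\|\ell_t\|\le1$ and write $e_t=\ell_t-m_t$. Playing without predictions means $m_t=0$.

Let $\Phi$ be a finite family of affine maps $\mathcal X\to\mathcal X$. The regret increment and the $\Phi$-regret are
$$s_t=\big(\langle\ell_t,x_t-\phi(x_t)\rangle\big)_{\phi\in\Phi},\qquad R^T_\Phi=\max_{\phi\in\Phi}\,(s_{1:T})_\phi,$$
where $s_{1:T}=\sum_{t\le T}s_t$. We consider deterministic algorithms. Replacing a randomized algorithm's iterates by their means does not increase its expected regret on any fixed sequence, so our lower bounds cover randomized algorithms too.

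Let $W_T(\Phi)$ be the minimax value of $R^T_\Phi$ without predictions. It is attained, by compactness and backward induction. The *minimax constant* of $\Phi$ is
$$\kappa(\Phi)=\sup_{T\ge1}\frac{W_T(\Phi)}{\sqrt T}.$$

To *damp* $\Phi$ by $c\in(0,1]$ is to replace each $\phi$ by $x\mapsto(1-c)x+c\phi(x)$. This multiplies every $s_t$, and hence $\kappa(\Phi)$, by $c$.

### Lagrangian Hedging

Lagrangian hedging (Gordon 2007) controls the regret vector through a smooth convex potential $F$. For $\Phi$-regret, the learner plays a fixed point of the mixture of transformations weighted by $\nabla F(\eta s_{1:t-1})$ (Greenwald, Li, and Marks 2006). This cancels the first-order change in $F$, and smoothness bounds the remainder by a multiple of $\|s_t\|^2$.

Since $s_t$ is linear in $\ell_t$, the analysis gives a guarantee of the form
$$R^T_\Phi\le\Psi\Big(\sum_{t=1}^T\|\ell_t\|^p\Big)\quad\text{for every finite loss sequence,}\tag{1}$$
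where $\Psi$ is nondecreasing and $p=2$. The worst-case bound at horizon $T$ is then $\Psi(T)$. With zero predictions, the adaptive stepsizes of D'Orazio and Huang (2021) also give a guarantee of this form. So do the polynomial potentials with exponent $1<p<2$.

## Adaptivity and Optimism at the Minimax Rate

We study two minimax values, in both of which the learner knows $T$ and $V$.

- $\mathrm{Ada}_{T,V}(\Phi)$ is the minimax regret without predictions, over sequences with $\sum_t\|\ell_t\|^2\le V$.
- $\mathrm{Opt}_{T,V}(\Phi)$ is the minimax regret with predictions, over sequences with $\sum_t\|\ell_t-m_t\|^2\le V$.

**Theorem 1.** *Let $\kappa>0$ and $1\le V\le T$, and define*
$$\rho(S)=\min\Big\{\kappa\sqrt S,\ (\kappa^2SV)^{1/3},\ \sqrt{TV}\Big\}.$$
*Then, with universal constants,*
$$\sup_{\kappa(\Phi)\le\kappa}\mathrm{Ada}_{T,V}(\Phi)=\Theta\big(\rho(\sqrt{TV})\big),\qquad \sup_{\kappa(\Phi)\le\kappa}\mathrm{Opt}_{T,V}(\Phi)=\Theta\big(\rho(T)\big).$$
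*The suprema range over all domains, norms and families as above. The statement remains true if they are restricted to simplices, or to cubes of dimension at most $9T^2$.*

In both cases $S$ is the order of the largest total loss $\sum_t\|\ell_t\|$ that the promise allows. We prove the upper bounds first.

### General Upper Bound

Fix a family with $\kappa(\Phi)\le\kappa$. Batching small losses gives a bound in terms of their total norm.

**Lemma 1.** *For every $\beta>0$ there is an algorithm whose $\Phi$-regret on every finite sequence of losses $c_1,\dots,c_J$ with $\|c_j\|\le\beta$ is at most*
$$7\kappa\sqrt{\beta\Big(\beta+\sum_{j=1}^J\|c_j\|\Big)}.$$

*Proof.* A minimax algorithm for horizon $H$ has regret at most $\kappa\sqrt H$ at all earlier times too, since the remaining losses could be zero. Run these algorithms on consecutive blocks of lengths $1,2,4,\dots$. The resulting algorithm $\mathcal A$ has regret at most $\frac{\sqrt2}{\sqrt2-1}\kappa\sqrt t\le\frac72\kappa\sqrt t$ at every time $t$.

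Hold the iterate of $\mathcal A$ fixed until the norms of the losses since its last update sum to at least $\beta$. Then give $\mathcal A$ the sum of these losses divided by $2\beta$, a vector of norm at most one. Counting an unfinished last batch, there are at most $1+\sum_j\|c_j\|/\beta$ batches. The regret is $2\beta$ times the regret of $\mathcal A$ on them. ∎

To use a prediction, we feed it to this algorithm in small pieces before playing. The difficulty is that the iterate moves while the pieces are fed, whereas the real round is played at a single point. Stopping after a geometric number of pieces resolves this, because the expected weighted sum of the intermediate iterates then equals the expected final iterate.

Define
$$S_T=1+\sum_{t=1}^T\big(\|m_t\|+\|e_t\|\big),\qquad V_T=1+\sum_{t=1}^T\|e_t\|^2 .$$

**Lemma 2.** *For every $\theta\in(0,1]$ there is an algorithm that ensures, for all $T$,*
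$$R^T_\Phi\le21\kappa\sqrt{\theta S_T}+\mathbf 1\{\theta<1\}\,\frac{V_T}{\theta}.$$

*Proof.* Let $\tilde e_t=e_t$ if $\|e_t\|\le2\theta$, and $\tilde e_t=0$ otherwise. Let $Z_1,Z_2,\dots$ be independent Bernoulli$(\theta)$ variables. Let $\tau_t$ be the index of the $t$-th success, with $\tau_0=0$.

Simulate the algorithm of Lemma 1, with $\beta=3\theta$, on the losses
$$c_j=\theta m_t+Z_j\tilde e_t\qquad(\tau_{t-1}<j\le\tau_t),$$
and call its iterates $y_j$. In the real round $t$, play
$$x_t=\mathbb E[y_{\tau_t}].$$
The iterate $y_{\tau_t}$ is chosen before $\tilde e_t$ is fed, so $x_t$ is a deterministic function of $m_1,\dots,m_t$ and $\ell_1,\dots,\ell_{t-1}$.

Fix the real sequence and a map $\phi\in\Phi$, and put $v(x)=x-\phi(x)$. Both $y_j$ and the event $\{\tau_{t-1}<j\le\tau_t\}$ are determined by $Z_1,\dots,Z_{j-1}$. Also $v$ is bounded and affine, and $\mathbb E\tau_t<\infty$. Therefore
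$$\mathbb E\sum_{\tau_{t-1}<j\le\tau_t}\theta\, v(y_j)=\mathbb E\sum_{\tau_{t-1}<j\le\tau_t}Z_j\,v(y_j)=\mathbb E\,v(y_{\tau_t})=v(x_t).$$
It follows that
$$\sum_{t=1}^T\langle m_t+\tilde e_t,v(x_t)\rangle=\mathbb E\sum_{j\le\tau_T}\langle c_j,v(y_j)\rangle.\tag{2}$$

Since $\mathbb E[\tau_t-\tau_{t-1}]=1/\theta$, we have $\mathbb E\sum_{j\le\tau_T}\|c_j\|\le S_T-1$. Lemma 1 holds on every sample path. By Jensen's inequality, (2) is at most
$$7\kappa\sqrt{3\theta(3\theta+S_T-1)}\le21\kappa\sqrt{\theta S_T}.$$

It remains to account for the discarded errors. If $\theta=1$ there are none. Otherwise, a round with $\|e_t\|>2\theta$ adds at most $2\|e_t\|\le\|e_t\|^2/\theta$. ∎

Restarts let us tune $\theta$ without knowing $S_T$ or $V_T$.

**Theorem 2.** *If $\kappa(\Phi)\le\kappa$, a single algorithm ensures, for every sequence and every $T$,*
$$R^T_\Phi\le520\,\min\Big\{\kappa\sqrt{S_T},\ (\kappa^2S_TV_T)^{1/3}\Big\}.$$

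The proof is in the appendix.

### Matching Lower Bound

The lower bounds rest on the following families, which we construct in the next section. The parameter $\gamma$ is the strength of the push, and $k$ is the number of surprises.

**Theorem 3.** *Let $k\ge1$ be an integer and $\gamma\in(0,1]$. On the cube of dimension $\lceil8k/\gamma\rceil$, and also on a simplex, there are a finite family $\Phi$ and a vector $g$ with $\|g\|=1$ such that the following hold.*

*(a) $\kappa(\Phi)\le6\sqrt{\gamma k}$.*

*(b) Let $T\ge k$, and let $\epsilon,\delta\in(0,\frac12]$ satisfy $\gamma\epsilon T=k\delta$. Every algorithm without predictions has $R^T_\Phi\ge k\delta/16$ on some sequence $\ell_t=\epsilon g+e_t$ in which at most $k$ of the $e_t$ are nonzero and $\|e_t\|\le\delta$. On this sequence $\|s_t\|_\infty\le\gamma\epsilon+\|e_t\|$.*

*Proof of Theorem 1.* Let $S=\sqrt{TV}$ for Ada and $S=T$ for Opt, and write $\rho=\rho(S)$.

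*Upper bounds.* We have $V_T\le2V$ and $S_T\le4S$, using Cauchy–Schwarz for Ada. Theorem 2 therefore gives the first two terms of $\rho$. Playing a minimizer of $\langle m_t,\cdot\rangle$ has regret at most $2\sum_t\|e_t\|\le2\sqrt{TV}$, which gives the third.

*Lower bounds.* Suppose first that $\kappa\ge S^{-1/2}$. Then $1\le\rho\le\sqrt{TV}\le S\le T$. Set
$$k=\Big\lceil\max\Big\{\rho,\frac{\rho^2}V\Big\}\Big\rceil,\qquad\gamma=\frac\rho S,\qquad\epsilon=\frac S{2T},\qquad\delta=\frac\rho{2k}.$$
These satisfy the hypotheses of Theorem 3, with $\gamma\epsilon T=k\delta=\rho/2$. The cube has dimension at most $9k/\gamma\le9T^2$. By the definition of $\rho$,
$$\gamma k\le2\max\Big\{\frac{\rho^2}S,\frac{\rho^3}{SV}\Big\}\le2\kappa^2 .$$
After damping by $1/9$, the family has minimax constant at most $\kappa$, and part (b) forces regret at least $\rho/288$.

It remains to check the promises. For Opt, use the constant prediction $m_t=\epsilon g$. It carries no information, so part (b) applies, and
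$$\sum_t\|e_t\|^2\le k\delta^2=\frac{\rho^2}{4k}\le\frac V4.\tag{3}$$
For Ada we have $T\epsilon^2=V/4$, so $\sum_t\|\ell_t\|^2\le2T\epsilon^2+2k\delta^2\le V$.

Finally, suppose $\kappa<S^{-1/2}$. The family constructed for the value $S^{-1/2}$ forces regret $1/288$. Damping it by $\kappa\sqrt S$ gives minimax constant at most $\kappa$ and regret at least $\kappa\sqrt S/288\ge\rho/288$. ∎

The hard family above depends on $T$ and $V$. In infinite dimension, one family serves for all of them. Take $\kappa=1$, and place the cube families for all integer pairs $(T,V)$ and both values of $S$ on disjoint coordinates of $[0,1]^{\mathbb N}$. Let each map act as the identity outside its own coordinates, and let $\Phi$ be the union. The regret is the supremum of the regrets in the separate groups, so $W_t(\Phi)\le\sqrt t$ for every $t$, and every lower bound persists. The gap in the table therefore cannot be absorbed into a constant depending on this $\Phi$.

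### Path Length Bounds

The optimistic lower bound also holds for two other common measures of predictability.

First, take $m_1=\epsilon g$ and $m_t=\ell_{t-1}$ for $t>1$. These predictions depend only on the past, so Theorem 3(b) still applies. By (3),
$$\sum_t\|\ell_t-m_t\|^2\le4k\delta^2\le V.$$
Hence $\rho(T)$ is also the optimal bound in terms of the squared path length of the losses.

Second, D'Orazio and Huang (2021) predict the regret increment $s_t$ rather than the loss. On the same hard sequences,
$$\sum_t\|s_t\|_\infty^2\le2T\gamma^2\epsilon^2+2k\delta^2\le\frac{\rho^2}{2T}+\frac V2\le V .$$
So the lower bound $\Omega(\rho(T))$ holds for their measure too, even when the predicted increment is zero.

### Lagrangian Hedging Is Not Universal

Theorem 2 shows that a guarantee of the form (1) with $p=1$ is always available at the minimax rate. For any $p>1$, the best such guarantee can be linear in the horizon.

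**Theorem 4.** *For every $T$ there is a finite family $\Phi$ on a simplex with $\kappa(\Phi)\le1$ and the following property. If any algorithm satisfies (1) for some $p>1$ and some nondecreasing $\Psi$, then $\Psi(T)\ge T/192$.*

*Proof.* Take the simplex family of Theorem 3 with $k=T$ and $\gamma=1/T$, damped by $1/6$. Apply part (b) at a large horizon $H$, with $\delta=1/2$ and $\epsilon=T^2/(2H)$. The regret is at least $T/192$, while
$$\sum_{t=1}^H\|\ell_t\|^p\le H\epsilon^p+T(1/2+\epsilon)^p.$$
As $H\to\infty$ the right side tends to $2^{-p}T$, so it is at most $T$ for large $H$. ∎

## Φ-Regret Examples

We now prove Theorem 3. The cube gives a short proof in polynomial dimension. The simplex is the setting of learning with experts, and it needs a different construction because the loss can be an arbitrary bounded function of the action.

### The Cube

Let $\mathcal X=[0,1]^d$ with $d=\lceil8k/\gamma\rceil$, and measure losses in $\|\cdot\|_1$. The family contains two kinds of maps.

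- For each set $I$ of at most $k$ coordinates, $\phi_I$ sets the coordinates in $I$ to zero.
- For each $u\in\{0,1\}^d$, $\psi_u(x)=(1-\gamma)x+\gamma u$.

The maps $\psi_u$ measure $\gamma$ times the external regret. The maps $\phi_I$ measure the learner's total loss on any $k$ coordinates. Let $g=-\mathbf 1/d$.

*Proof of (a).* We show that $W_H\le2\gamma\sqrt{dH}$ for every horizon $H$. This suffices because $d\le9k/\gamma$.

If $H\le4d$, play $0$. The regret is at most $\gamma H\le2\gamma\sqrt{dH}$.

If $H>4d$, let $\eta=\sqrt{d/H}<1/2$. In each coordinate use a clipped form of the Prod update (Cesa-Bianchi, Mansour, and Stoltz 2007):
$$x_{1,i}=1,\qquad x_{t+1,i}=\min\{1,\ x_{t,i}(1-\eta\ell_{t,i})\}.$$
The iterates stay in $(0,1]$, and $\eta\ell_{t,i}x_{t,i}\le x_{t,i}-x_{t+1,i}$. Hence
$$\sum_t\ell_{t,i}x_{t,i}\le1/\eta.\tag{4}$$

Next let $D(x)=x-1-\ln x$. This function is nonnegative and vanishes at $1$, so clipping does not increase it. Using $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$,
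$$D(x_{t+1,i})-D(x_{t,i})\le-\eta\ell_{t,i}(x_{t,i}-1)+\eta^2\ell_{t,i}^2 .$$
Summing over $t$ gives
$$\sum_t\ell_{t,i}(x_{t,i}-1)\le\eta\sum_t\ell_{t,i}^2.\tag{5}$$

By (4), the regret to $\phi_I$ is at most $k/\eta\le\gamma\sqrt{dH}$. For $\psi_u$, apply (4) where $u_i=0$ and (5) where $u_i=1$. Since $\sum_i\ell_{t,i}^2\le1$, the regret is at most $\gamma(d/\eta+\eta H)=2\gamma\sqrt{dH}$. ∎

*Proof of (b).* Write $\bar x$ for the mean of the coordinates of $x$, and call round $t$ *exposed* if $\bar x_t\ge1/2$. In an exposed round, at least $d/3>k$ coordinates of $x_t$ are at least $1/4$. In each of the first $k$ exposed rounds, the adversary picks one such coordinate $i$ that it has not used before and sets $e_t=\delta\mathbf 1_{\{i\}}$. In all other rounds $e_t=0$. Let $I$ be the set of coordinates used.

Suppose $|I|\ge k/2$. We have $\epsilon T/d=k\delta/(\gamma d)\le\delta/8$, so the regret to $\phi_I$ is at least
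$$|I|\Big(\frac\delta4-\frac{\epsilon T}d\Big)\ge\frac{k\delta}{16}.$$

Suppose instead $|I|<k/2$. Then more than $T/2$ rounds are not exposed. Let $u=\mathbf 1-\mathbf 1_I$, so that $\langle e_t,x_t-u\rangle\ge0$ in every round. The regret to $\psi_u$ is at least
$$\gamma\epsilon\sum_t\Big(1-\bar x_t-\frac{|I|}d\Big)\ge\gamma\epsilon T\Big(\frac14-\frac1{16}\Big)\ge\frac{k\delta}{16}.$$

The bound on $\|s_t\|_\infty$ holds because $k/d\le\gamma$. ∎

### The Simplex

Choose an even integer $N=2M$ large enough that
$$N^{-1/8}\le\sqrt{\gamma k}\qquad\text{and}\qquad\frac{k\ln N+e^2}{\sqrt N}\le\sqrt{\gamma k}.\tag{6}$$
A *word* is an element of $\{1,\dots,N\}^k$. A *committee* $\omega=(\omega_1,\dots,\omega_M)$ consists of $M$ seats, each holding a word. The actions are all the committees, together with one safe action $\star$.

Let $\mathcal X$ be the simplex over these actions, and measure losses in $\|\cdot\|_\infty$. The family consists of the following Markov kernels.

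- For each word $a$, the map $\phi_a$ fixes $\star$. On a committee, it overwrites a uniformly random seat with $a$.
- The map $\psi$ fixes every committee. It moves $\star$ to a fixed committee $\omega^0$ with probability $\gamma$, and otherwise leaves it in place.

Let $g$ be the indicator of $\star$.

For a distribution $w$ over words, the product distribution $w^{\otimes M}$ is a fixed point of $\sum_aw_a\phi_a$. At this fixed point the regret increment has small variance under $w$, whatever the loss.

**Lemma 3.** *Let $x=w^{\otimes M}$, where $w$ has full support, and let $\|\ell\|_\infty\le1$. Put $s_a=\langle\ell,x-\phi_a(x)\rangle$. Then*
$$\sum_aw_as_a=0\qquad\text{and}\qquad\sum_aw_as_a^2\le\frac1M .$$

*Proof.* Draw $\omega\sim x$ and put $f_r(a)=\mathbb E[\ell(\omega)\mid\omega_r=a]-\mathbb E\,\ell(\omega)$. Then $s_a=-\frac1M\sum_rf_r(a)$. Each $f_r$ has mean zero under $w$, which proves the first claim.

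The variable $f_r(\omega_r)$ is the orthogonal projection of $\ell(\omega)$ onto the mean-zero functions of $\omega_r$. These $M$ subspaces are mutually orthogonal because the seats are independent. By Jensen's inequality and then Bessel's inequality,
$$\sum_aw_as_a^2\le\frac1M\sum_r\mathbb E\,f_r(\omega_r)^2\le\frac1M\,\mathbb E\,\ell(\omega)^2\le\frac1M. \qquad ∎$$

*Proof of (a).* Fix a horizon $H$. The learner has two options. The first is to play $\star$ throughout, which gives regret at most $2\gamma H$.

The second is Lagrangian hedging over the maps $\phi_a$ with the exponential potential:
$$x_t=w_t^{\otimes M},\qquad w_{t,a}\propto\exp\big(\eta\,(s_{1:t-1})_{\phi_a}\big).$$
The regret to $\psi$ is zero, since $\star$ is never played. We have $|s_{t,a}|\le2$ and $e^y\le1+y+\frac12y^2e^{|y|}$, so Lemma 3 gives
$$\sum_aw_{t,a}e^{\eta s_{t,a}}\le1+\frac{\eta^2e^{2\eta}}N.$$
The potential $\ln\sum_a\exp(\eta(s_{1:t})_{\phi_a})$ starts at $k\ln N$ and thus grows by at most $\eta^2e^{2\eta}/N$ per round. Hence
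$$R^H_\Phi\le\frac{k\ln N}\eta+\frac{\eta e^{2\eta}H}N.\tag{7}$$

If $H\le N$, take the large stepsize $\eta=\frac18\ln N\le N^{1/8}$. Then (7) is at most $8k+N^{-5/8}H\le8k+N^{-1/8}\sqrt H$. If $H>N$, take $\eta=\sqrt{N/H}<1$. Then (7) is at most $(k\ln N+e^2)\sqrt{H/N}$. By (6), the regret in both cases is at most $8k+\sqrt{\gamma kH}$.

Choosing the better of the two options,
$$W_H\le\min\{2\gamma H,\,8k\}+\sqrt{\gamma kH}\le5\sqrt{\gamma kH}. \qquad ∎$$

*Proof of (b).* Call round $t$ *exposed* if $x_t(\star)\le1/2$. Let $C_{j,i}$ be the set of committees in which some word has the symbol $i$ in position $j$.

Consider the $j$-th exposed round $t$, for $j\le k$. Every committee uses at most $M$ of the $2M$ symbols in position $j$. By averaging over symbols, there is an $i_j$ such that the committees outside $C_{j,i_j}$ have mass at least $1/4$ under $x_t$. The adversary sets $e_t=-\delta\mathbf 1_{C_{j,i_j}}$. In all other rounds $e_t=0$.

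Suppose at least $k/2$ rounds are exposed. Let $a$ be a word with $a_j=i_j$ for every $j$ that was used. The map $\phi_a$ preserves the mass of $\star$, so $\epsilon g$ contributes nothing to its regret. It also sends every committee into $C_{j,i_j}$, so it gains at least $\delta/4$ in the $j$-th exposed round. Its regret is therefore at least $k\delta/8$.

Otherwise, more than $T/2$ rounds have $x_t(\star)>1/2$. The regret to $\psi$ is then
$$\sum_t\gamma\,x_t(\star)\big(\epsilon-e_t(\omega^0)\big)\ge\frac{\gamma\epsilon T}4=\frac{k\delta}4 .$$

Finally, the entries of $e_t$ all have the same sign. So the increment for each $\phi_a$ is at most $\|e_t\|$ in absolute value, and the increment for $\psi$ is at most $\gamma(\epsilon+\|e_t\|)$. ∎

## Related Work

The closest positive results are the universality theorems for external regret. Srebro, Sridharan, and Tewari (2011) proved that mirror descent is minimax optimal up to a logarithmic factor. Gatmiry, Schneider, and Jegelka (2024) removed that factor for symmetric decision and loss sets. Theorem 4 shows that no analogous theorem holds for $\Phi$-regret by way of a smooth potential.

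The adaptive bounds of D'Orazio and Huang (2021), and the recent adaptive approachability algorithms of Kwon (2026), start from a chosen potential or regularizer. The reduction of Cutkosky (2019) starts from an adaptive external regret bound in Hilbert space and makes it optimistic. Theorem 2 assumes only a worst-case bound. Dann et al. (2024) showed that the standard reduction from approachability to external regret need not preserve minimax rates, and they separated several classes of regret under linear reductions. Our separation applies to every algorithm.

A polynomial price for predictions is known under partial feedback. For contextual bandits, Wei, Luo, and Agarwal (2020) found the rate $\min\{T^{1/4}\sqrt V,\sqrt T\}$, up to logarithms, when $V$ is known. For $V<\sqrt T$ our rate $(TV)^{1/3}$ is larger, although the learner sees the whole loss.

Several of our tools are borrowed. Batching, truncation and doubling are standard. The identity behind (2) is a discrete form of the memorylessness used in the exponential random scaling of Zhang and Cutkosky (2024). The asymmetric use of Prod in (4) and (5) follows an idea of Even-Dar et al. (2008) and Sani, Neu, and Lazaric (2014). Lemma 3 uses the first level of the Hoeffding decomposition.

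## Conclusion

We have determined, up to universal constants, the adaptive and optimistic guarantees that follow from a worst-case $\Phi$-regret bound. A bound in terms of the total norm of the losses is always available at the minimax rate. Bounds in terms of squared norms or squared prediction errors can lose a polynomial factor.

Theorem 1 concerns the worst family, and it leaves three questions open. Our simplex family has exponentially many actions, and we do not know whether the price on an $n$-action simplex is always polylogarithmic in $n$. Our cube family includes external regret only with weight $\gamma$, and we do not know the price when $\Phi$ contains all constant maps at full weight. Finally, Theorem 2 uses minimax algorithms and exact expectations, and we have not studied when its bound can be attained efficiently.

## Appendix

### Proof of Theorem 2

For $t\ge0$, define
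$$r_t=\min\Big\{\kappa\sqrt{S_t},\ (\kappa^2S_tV_t)^{1/3}\Big\},\qquad\theta_t=\min\Big\{1,\ \Big(\frac{V_t^2}{\kappa^2S_t}\Big)^{1/3}\Big\}.$$
Then $\kappa\sqrt{\theta_tS_t}=r_t$. Moreover, $\theta_t<1$ exactly when $V_t<\kappa\sqrt{S_t}$, and in that case $V_t/\theta_t=r_t$.

The algorithm runs in epochs. An epoch that begins after round $a$ uses a fresh copy of the algorithm of Lemma 2 with $\theta=\theta_a$. It ends with the first round $t$ at which one of the following holds:

1. $S_t\ge2S_a$;
2. $\theta_a<1$ and $V_t\ge2V_a$.

One round increases $S_t$ by at most $3$ and $V_t$ by at most $4$, and both are at least $1$. Throughout the epoch we therefore have $S_t\le5S_a$, and also $V_t\le6V_a$ if $\theta_a<1$. By Lemma 2, the regret on the epoch, or on any initial part of it, is at most
$$21\sqrt5\,r_a+6r_a\le53r_a .$$

The quantity $r_t^3=\kappa^2S_t\min\{V_t,\kappa\sqrt{S_t}\}$ is nondecreasing in $t$. It at least doubles over an epoch ended by the first condition. It also at least doubles over an epoch ended at time $t$ by the second condition, unless $V_t\ge\kappa\sqrt{S_t}$. In that remaining case $\theta_t=1$, so the next epoch can end only by the first condition. Hence $r_t^3$ at least doubles over any two consecutive completed epochs.

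The total regret is at most the sum of the regrets of the epochs. Summing backwards from the current epoch,
$$R^T_\Phi\le53\cdot2\,r_T\sum_{j\ge0}2^{-j/3}\le520\,r_T. \qquad ∎$$
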